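\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\begin{document}

\title{A short derivation of the advanced Green's function of the
Calogero-Sutherland model at rational coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zirnbauer and Haldane obtained the advanced single-particle Green's
function of the Calogero-Sutherland model at couplings $\lambda=1/2$, 1
and 2 by supersymmetric integration. A later derivation, for rational
$\lambda$, combines a Jack polynomial expansion with a difficult identity
for multiple integrals. We show that the sum which occurs in this
expansion is a determinant of polynomials, and that a row reduction turns
it into a single contour integral at finite particle number. The
thermodynamic limit is then the limit of a Riemann sum. We prove its
convergence for every rational $\lambda>0$, pointwise for
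$\operatorname{Im}t<0$ and in the sense of distributions for real $t$. The
formulas of Zirnbauer and Haldane follow with their constants, the one for
$\lambda=1/2$ being the sum over the two branches of the anyon field.
\end{abstract}
\maketitle

\section{Introduction}

The Calogero-Sutherland model \cite{calogero,sutherland} is one of the few
interacting quantum systems whose dynamical correlations are known in
closed form. The first such results \cite{sla,hz} came from random matrix
theory and were confined to the couplings $\lambda=1/2$, 1 and 2. Jack
polynomials then gave the density correlations and the retarded Green's
function at integer \cite{forr,lps} and rational \cite{ha} coupling. For
these two quantities each form factor is a product over a Young diagram.

The advanced Green's function is harder, because its form factor is a sum
of such products. Zirnbauer and Haldane \cite{zh} found it at the three
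random matrix couplings by passing to polar coordinates on a symmetric
superspace, and conjectured its form at integer $\lambda$. Serban, Lesage
and Pasquier \cite{slp} treated $\lambda=p/q$ with Jack polynomials. They
take the thermodynamic limit inside the sum, which becomes a $(q-1)$-fold
integral of a $p$-fold derivative. For integer $\lambda$ they reduced this
to one contour integral, confirming the conjecture of Ref.~\cite{zh}. For
other couplings they conjectured the same reduction, and tested it
numerically at $\lambda=1/2$ and $3/2$. Berg\`ere \cite{bergere} proved it
by means of generalized Cauchy identities and an extension of Dixon's
integral, in an argument with two cases and four appendices.

Here we start from the sum of Ref.~\cite{slp} but evaluate it \emph{before}
taking the limit. It is a determinant $\det f_n(y_j)$, where
$f_1,\dots,f_M$ are polynomials of degrees at most $1,\dots,M$. Such a
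determinant differs from a Vandermonde determinant only in lacking the
constant polynomial, and can be read off from a linear functional that
annihilates every $f_n$. That functional is the desired contour integral.
The multiple integrals and derivatives never arise, so that neither the
appendix of Ref.~\cite{slp} nor Ref.~\cite{bergere} is needed. The exact
formula also makes it easy to control the limit, which was taken formally
in Ref.~\cite{slp}.

Several of our steps have precedents. Writing a sum over subsets as a
determinant is the device behind Macdonald's difference operators
\cite{macdonald}. Determinants and integration by parts occur, in the
continuum, in the appendices of Ref.~\cite{bergere}. The reduction of a
multiple sum to a single one is of the kind studied by Kajihara and Noumi
\cite{kn}, although we do not use their transformation. What we take from
the literature is the diagonalization of the model and three textbook
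formulas for Jack polynomials.

These are collected in Sect.~\ref{sec:model}. The field operator is defined
in Sect.~\ref{sec:psi}, and Sect.~\ref{sec:result} gives the formula to be
proved. Sect.~\ref{sec:exact} contains the exact calculation, and
Sect.~\ref{sec:limit} the passage to the limit.

\section{The Model and its Eigenfunctions}
\label{sec:model}

We set $\hbar$ and the particle mass to one. For $n$ particles on a ring of
length $L$ and $\lambda>0$,
\[
H=-\frac12\sum_i\frac{\partial^2}{\partial x_i^2}
+\sum_{i<j}\frac{\lambda(\lambda-1)}{{\rm d}(x_i-x_j)^2},
\qquad {\rm d}(x)=\frac L\pi\sin\frac{\pi x}L .
\]
Wavefunctions are written as $S\prod_{i<j}{\rm d}(x_i-x_j)^\lambda$ with
$S$ symmetric. Put $z_i=e^{-2\pi ix_i/L}$. A boundary condition is labelled
by a number $\alpha$ modulo one, and an orthogonal basis of eigenfunctions
obeying it is $S=(z_1\cdots z_n)^\alpha P_\kappa(z)$. Here
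$\kappa_1\ge\dots\ge\kappa_n$ are integers, and $P_\kappa$ is the monic Jack
polynomial with parameter $1/\lambda$, extended to negative parts by
$P_{\kappa+(1^n)}=z_1\cdots z_nP_\kappa$. Its complex conjugate is
$P_{(-\kappa_n,\dots,-\kappa_1)}$. The momentum is $\sum k_i$ and the energy
is $\frac12\sum k_i^2$, where \cite{sutherland,ha}
\begin{equation}
k_i=-\frac{2\pi}L\Bigl(\kappa_i+\alpha+\frac\lambda2(n+1-2i)\Bigr).
\label{ki}
\end{equation}

Let $\mu$ be a partition with column lengths $\mu'_j$. A box $s=(i,j)$ of
$\mu$ has content $c(s)=j-1-\lambda(i-1)$ and hook lengths
\[
h_\mu(s)=\mu_i-j+\lambda(\mu'_j-i)+\lambda,\qquad
h'_\mu(s)=\mu_i-j+\lambda(\mu'_j-i)+1 .
\]
We put $b_\mu(s)=h_\mu(s)/h'_\mu(s)$, write $h_\mu,h'_\mu,b_\mu$ for the
products over all boxes, and define
\[
[a]_\mu=\prod_{s\in\mu}\bigl(a+c(s)\bigr),\qquad
D_\mu(a)=\frac{[a]_\mu}{[a+1-\lambda]_\mu},\qquad
\chi_\mu=\prod_{s\in\mu,\ s\ne(1,1)}c(s).
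\]
As usual, $(a)_r=\Gamma(a+r)/\Gamma(a)$. The weight
$\prod_{i<j}|z_i-z_j|^{2\lambda}$ has mean value $Z_n$ on the torus, and
$\langle\,\cdot\,\rangle_n$ denotes the normalized average with this weight.
The norm, binomial and branching formulas (Ref.~\cite{macdonald},
Sects.~VI.6, VI.7 and VI.10) are
\begin{gather}
Z_n=\frac{\Gamma(1+n\lambda)}{\Gamma(1+\lambda)^n},\qquad
\langle|P_\mu|^2\rangle_n=\frac{D_\mu(n\lambda)}{b_\mu},
\label{norm}\\
\prod_i(1-z_i)^\lambda=\sum_\nu\frac{[-\lambda]_\nu}{h'_\nu}P_\nu(z),
\label{binomial}\\
P_\mu(1,z)=\sum_{\nu\prec\mu}\beta_{\mu/\nu}P_\nu(z),\qquad
\beta_{\mu/\nu}=\prod_{s=(i,j)\in\nu:\ \nu'_j=\mu'_j}
\frac{b_\nu(s)}{b_\mu(s)} .
\label{branching}
\end{gather}
The relation $\nu\prec\mu$ means $\mu_1\ge\nu_1\ge\mu_2\ge\nu_2\ge\cdots$;
equivalently, $\nu$ is obtained by removing at most one box from each
column of $\mu$. Eq.~(\ref{branching}) extends to negative parts, $\beta$
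being unchanged by a common shift of all parts.

\section{The Anyon Field}
\label{sec:psi}

The annihilation operator is that of Ref.~\cite{zh}, with the canonical
normalization:
\begin{equation}
(\psi_xS)(x_1,\dots,x_N)=\sqrt{N+1}\;S(x,x_1,\dots,x_N)
\prod_{i=1}^N{\rm d}(x-x_i)^\lambda .
\label{psi}
\end{equation}
Its adjoint is $\psi_x^\dagger$. The power of ${\rm d}$ has two branches,
\[
{\rm d}(x\mp i0)^\lambda\propto
e^{\pm i\pi\lambda x/L}\bigl(1-e^{\mp2\pi ix/L}\bigr)^\lambda ,
\]
which are exchanged by reflection and coincide for integer $\lambda$. They
give two functions
$G_N^\pm(x,t)=\langle0|\psi_x(t)\psi_0^\dagger(0)|0\rangle$, where
$|0\rangle$ is the normalized $N$-particle state with $S$ constant. Since
$G_N^-(x,t)=G_N^+(-x,t)$, it suffices to treat the upper sign.

For that sign and $x=0$, the product in (\ref{psi}) is proportional to
$\prod z_i^{\lambda/2}(1-\bar z_i)^\lambda$. The intermediate states
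therefore have $n=N+1$ and $\alpha=-\lambda/2$. Inserting them, and writing
$\ell=\lambda N$, we get
\begin{gather}
G_N^+(x,t)=\sum_\kappa W_\kappa\,e^{i(k_\kappa x-\omega_\kappa t)},
\label{spectral}\\
W_\kappa=\frac{\Gamma(\lambda)\Gamma(\ell+1)}{L\,\Gamma(\ell+\lambda)}\,
\frac{|{\cal M}_\kappa|^2}{\langle|P_\kappa|^2\rangle_{N+1}},\qquad
{\cal M}_\kappa=\Bigl\langle P_\kappa(1,z)\prod_{i=1}^N(1-\bar z_i)^\lambda
\Bigr\rangle_N .
\label{W}
\end{gather}
The prefactor in (\ref{W}) is $(N+1)Z_N/(LZ_{N+1})$. The wave number
$k_\kappa$ is the total momentum. As in Ref.~\cite{zh}, $\omega_\kappa$ is
the energy relative to $|0\rangle$ minus the chemical potential $v_s^2/2$,
where $v_s=\pi\lambda N/L$.

\section{Statement of Result}
\label{sec:result}

Let $\lambda=p/q$ with $p,q$ coprime positive integers. Denote by $\Omega$
the domain
\[
v_1<\dots<v_q<-v_s<\bar v_1<\dots<\bar v_p<v_s<v_{q+1}
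\]
of $q+1$ particle velocities $V$ and $p$ hole velocities $\bar V$. To any
set of particles and holes we assign
\begin{equation}
k=\sum_iv_i-\frac1\lambda\sum_j\bar v_j,\qquad
\omega=\frac12\sum_i(v_i^2-v_s^2)+\frac1{2\lambda}\sum_j(v_s^2-\bar v_j^2).
\label{komega}
\end{equation}
On $\Omega$ we define, with principal branches of the powers,
\begin{gather}
|F^{(0)}|^2=
\frac{\prod_{i<i'}|v_i-v_{i'}|^{2\lambda}
\prod_{j<j'}|\bar v_j-\bar v_{j'}|^{2/\lambda}}
{\prod_i(v_i^2-v_s^2)^{1-\lambda}\prod_j(v_s^2-\bar v_j^2)^{1-1/\lambda}
\prod_{i,j}(v_i-\bar v_j)^2},
\label{F0}\\
J=\frac1{2\pi i}\int_{-i\infty}^{i\infty}
\frac{Y(v)-1}{(v_{q+1}-v)^\lambda}\,dv,\qquad
Y(v)=\frac{\prod_{j=1}^p(v-\bar v_j)}{\prod_{i=1}^q(v-v_i)^\lambda}.
\label{J}
\end{gather}
With $(p^q)$ the rectangle of $q$ rows and $p$ columns, put
\begin{equation}
K_\lambda=\frac{\chi_{(p^q)}^2}{\lambda^{pq}}
\prod_{i=1}^q\frac{\Gamma(\lambda)}{\Gamma(i\lambda)^2}
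\prod_{j=1}^p\frac{\Gamma(1/\lambda)}{\Gamma(j/\lambda)^2}.
\label{K}
\end{equation}
We shall prove that, as $N\to\infty$ at fixed $N/L$, the function $G_N^+$
converges to
\begin{equation}
G^+(x,t)=\int\frac{dv}{2\pi}
\Bigl(\frac{|v|-v_s}{|v|+v_s}\Bigr)^{\lambda-1}e^{i(kx-\omega t)}
+\frac{(1-\lambda)^2K_\lambda}{2\pi}
\int_\Omega|F^{(0)}|^2J^2\,e^{i(kx-\omega t)}\,dV\,d\bar V .
\label{main}
\end{equation}
The first term describes one particle and no holes. It is integrated over
$v>v_s$ if $q>1$ and over $|v|>v_s$ if $q=1$. The convergence is pointwise
for real $x$ and $\operatorname{Im}t<0$. For real $t$ it holds in the sense
of tempered distributions in $(x,t)$; there $G_N^+$ is only a distribution,
even for free fermions.

Ref.~\cite{zh} fixes the field only up to normalization and, by taking a
real part, treats the two branches symmetrically. With the normalization
(\ref{psi}), the function given there is $G_{\rm p}=G^+$ for $\lambda=1,2$,
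where there is one branch, and $G_{\rm p}=G^++G^-$ for $\lambda=1/2$, where
there are two. Indeed, (\ref{main}) yields
\begin{equation}
G_{\rm p}=\frac1\pi\int_{v_s}^\infty
\Bigl(\frac{v-v_s}{v+v_s}\Bigr)^{\lambda-1}\cos(kx)\,e^{-i\omega t}\,dv
+\int_\Omega\bigl|F^{(0)}F^{(1)}_\lambda\bigr|^2\cos(kx)\,e^{-i\omega t}
\,dV\,d\bar V
\label{ZH}
\end{equation}
with
\begin{equation}
F^{(1)}_2=\frac{Y'(v_2)}{\sqrt{8\pi}},\qquad F^{(1)}_1=0,\qquad
F^{(1)}_{1/2}=\frac1{\sqrt{4\pi^3}}\int_{v_3}^\infty
\frac{Y(v)-1}{\sqrt{v-v_3}}\,dv ,
\label{ZHF}
\end{equation}
which is the result of Ref.~\cite{zh}, constants included.

\section{The Form Factor at Finite Particle Number}
\label{sec:exact}

In this section $\lambda$ is any positive number.

\subsection{Separation of the right-moving particle}
\label{sec:separate}

Eqs.~(\ref{norm})--(\ref{branching}) and orthogonality give the sum of
Ref.~\cite{slp},
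\begin{equation}
{\cal M}_\kappa=\sum_{\nu\prec\kappa,\ \nu_N\ge0}
\beta_{\kappa/\nu}\,\frac{[-\lambda]_\nu D_\nu(\ell)}{h_\nu},
\qquad \nu=(\nu_1,\dots,\nu_N).
\label{slpsum}
\end{equation}
It is empty unless $\kappa_N\ge0$. We can thus label the states by the
partition $\mu$ formed by the positive parts of $\kappa$ and the integer
$r=\max(0,-\kappa_{N+1})$. We put $u=\ell+r$.

For integer $\lambda$, the reflection
$\kappa^*=(\lambda-\kappa_{N+1},\dots,\lambda-\kappa_1)$ reverses the
$k_i$, and complex conjugation of (\ref{W}) shows that
$W_{\kappa^*}=W_\kappa$. The contributing states with
$\kappa_{N+1}\ge\lambda$ are therefore exactly the mirror images of those
with $\mu=\emptyset$. We set these \emph{mirror states} aside. In all
remaining cases, integer or not, $[u+1-\lambda]_\mu\ne0$.

Suppose that $r>0$. Adding $r$ to all parts of $\kappa$ and $\nu$ attaches
$r$ columns of height $N$ to the left of $\mu$ and $\nu$. In row $i$ of the
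enlarged $\nu$, the new hook lengths $h$ are
$\ell+\nu_i-\lambda(i-1)+m$ with $0\le m<r$, and $h'=h+1-\lambda$. Hence
\[
\prod_{s\ \rm new}b_{\nu+(r^N)}(s)=b_{(r^N)}\,\frac{D_\nu(u)}{D_\nu(\ell)},
\]
and the old hooks are unchanged. Using this in (\ref{branching}) and
(\ref{norm}), we find
\[
\beta_{\kappa/\nu}=\beta_{\mu/\nu}
\frac{D_\nu(u)D_\mu(\ell)}{D_\nu(\ell)D_\mu(u)},\qquad
\langle|P_\kappa|^2\rangle_{N+1}=
\frac{r!\,(\ell+\lambda)_r}{(\lambda)_r(\ell+1)_r}\,
\frac{D_\mu(u+\lambda)D_\mu(\ell)}{b_\mu D_\mu(u)} .
\]
The first fraction in the norm is its value for $\mu=\emptyset$, when
$P_\kappa$ is the conjugate of $P_{(r)}$. Consequently
\begin{gather}
W_{\emptyset,r}=\frac1L\,
\frac{\Gamma(r+\lambda)\Gamma(u+1)}{r!\,\Gamma(u+\lambda)},\qquad
W_{\mu,r}=W_{\emptyset,r}\,\frac{D_\mu(\ell)}{D_\mu(u)}\,
\frac{b_\mu\,\Sigma^2}{D_\mu(u+\lambda)},
\label{Wmu}\\
\Sigma=\sum_{\nu\prec\mu}\beta_{\mu/\nu}
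\frac{[-\lambda]_\nu D_\nu(u)}{h_\nu}.
\label{Sigma}
\end{gather}
For $r=0$ these equations follow directly from (\ref{slpsum}) and
(\ref{norm}), with $D_\mu(\ell)/D_\mu(u)$ read as one. In that case $\mu$
may have $N+1$ rows, but the terms of (\ref{Sigma}) with $\nu_{N+1}>0$
vanish because $[\ell]_\nu=0$.

\subsection{The sum as a determinant}

Let $\mu\ne\emptyset$, $M=\mu_1$, and
\[
y_j=j-1-\lambda\mu'_j\quad(1\le j\le M),\qquad
\Delta(y)=\det\bigl(y_j^{\,n-1}\bigr)_{n,j=1}^M .
\]
The $y_j$ increase strictly. A partition $\nu\prec\mu$ is specified by the
set $I$ of columns that lose a box. If $1_I$ is the indicator vector of
$I$, then
\begin{equation}
\beta_{\mu/\nu}\frac{h_\mu}{h_\nu}
=\prod_{i\in I}(M-1-y_i)\prod_{i\in I,\,j\notin I}
\frac{y_i-y_j+1}{y_i-y_j}
=\frac{\Delta(y+1_I)}{\Delta(y)}\prod_{i\in I}(M-1-y_i).
\label{column}
\end{equation}
To see this, collect the factors on the left by columns. A column
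$j\notin I$ supplies $\prod_mh'_\mu(m,j)/h'_\nu(m,j)$. The ratio in row $m$
is the telescoping product of $(y_i-y_j+1)/(y_i-y_j)$ over
$\nu_m<i\le\mu_m$, that is, over the columns $i\in I$ of height $m$. This
accounts for the pairs with $i>j$. A column $i\in I$ supplies
$h_\mu(1,i)=M-1-y_i$, times $\prod_{m<\mu'_i}h_\mu(m+1,i)/h_\nu(m,i)$. Here
the $m$th ratio is the telescoping product of the same fractions over
$\mu_{m+1}<j\le\nu_m$, that is, over the columns $j\notin I$ of height $m$.
This accounts for the pairs with $i<j$.

If $I$ does not define a partition, then $y_i+1=y_{i+1}$ for some $i\in I$
with $i+1\notin I$, and the right side of (\ref{column}) is zero. We may
therefore sum over all subsets $I$.

Removing the bottom box of every column leaves $\mu^-=(\mu_2,\mu_3,\dots)$.
The bottom box of column $j$ has content $y_j+\lambda$, so
\[
[-\lambda]_\nu D_\nu(u)=
\frac{[-\lambda]_{\mu^-}[u]_{\mu^-}}{[u+1-\lambda]_\mu}
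\prod_{j\notin I}y_j(y_j+u+\lambda)\prod_{i\in I}(y_i+u+1).
\]
Since $\Delta$ is linear in each of its columns, the sum over $I$ is
\begin{gather}
\Sigma=\frac{[-\lambda]_{\mu^-}[u]_{\mu^-}}{h_\mu\,[u+1-\lambda]_\mu}\;
\frac{\det\bigl(f_n(y_j)\bigr)_{n,j=1}^M}{\Delta(y)},
\label{det}\\
f_n(y)=y^n(y+u+\lambda)-(y+1)^{n-1}(y+1-M)(y+u+1).
\nonumber
\end{gather}
The terms of degree $n+1$ in $f_n$ cancel, and the coefficient of $y^n$ is
$\lambda+M-1-n$.

\subsection{Evaluation of the determinant}

For a polynomial $f$ define
\[
\Lambda(f)=\oint\frac{dy}{2\pi i}\,f(y)w(y),\qquad
w(y)=\frac{g(y)}{y(y-1)\cdots(y-M+1)},\qquad
g(y)=\frac{\Gamma(y+u+1)}{\Gamma(y+u+1+\lambda)},
\]
where the contour encloses $0,\dots,M-1$ and no pole of $g$. Then
\[
f_n(y)w(y)=\varphi(y)-\varphi(y+1),\qquad
\varphi(y)=y^n(y+u+\lambda)w(y).
\]
As $\varphi$ is regular at $0$ and at $M$, the two terms have the same sum
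of residues. Thus $\Lambda(f_n)=0$ for $1\le n\le M$. Moreover,
$(M-1)!\,\Lambda(1)$ is the $(M-1)$th forward difference of $g$ at zero.
Each difference multiplies $g$ by $-\lambda$ and raises its parameter
$\lambda$ by one, so that
\[
\Lambda(1)=\frac{(-1)^{M-1}(\lambda)_{M-1}\,\Gamma(u+1)}
{(M-1)!\;\Gamma(u+\lambda+M)} .
\]

Now let $\Pi(y)=\prod_j(y-y_j)$. The polynomials $1,f_1,\dots,f_{M-1}$ have
degrees $0,\dots,M-1$, and their leading coefficients have product
$(\lambda)_{M-1}$. Hence there is a constant $c_0$ such that
\[
f_M=(\lambda-1)\Pi+c_0+(\hbox{a linear combination of }f_1,\dots,f_{M-1}).
\]
Applying $\Lambda$ gives $c_0=(1-\lambda)\Lambda(\Pi)/\Lambda(1)$. Because
$\Pi(y_j)=0$, the last row of the determinant may be replaced by the
constant $c_0$. What remains is a Vandermonde determinant:
\[
\frac{\det\bigl(f_n(y_j)\bigr)}{\Delta(y)}=(-1)^{M-1}(\lambda)_{M-1}\,c_0
=(1-\lambda)\frac{(M-1)!\,\Gamma(u+\lambda+M)}{\Gamma(u+1)}\,\Lambda(\Pi).
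\]

We insert this in (\ref{det}) and (\ref{Wmu}), noting that
$(M-1)!\,[-\lambda]_{\mu^-}=\chi_\mu$ and
$(u+\lambda)_M[u]_{\mu^-}=[u+\lambda]_\mu$. The outcome is the exact weight
\begin{equation}
W_{\mu,r}=\frac{(1-\lambda)^2}L\,
\frac{\Gamma(r+\lambda)\Gamma(u+\lambda)}{r!\,\Gamma(u+1)}\;
A_\mu\,B_{\mu,r}\,J_{\mu,r}^2 ,
\label{exact}
\end{equation}
where
\begin{gather*}
A_\mu=\frac{\chi_\mu^2}{h_\mu h'_\mu},\qquad
B_{\mu,r}=\frac{[\ell]_\mu}{[u]_\mu}\,
\frac{[u+\lambda]_\mu[u+1]_\mu}{[\ell+1-\lambda]_\mu[u+1-\lambda]_\mu},\\
J_{\mu,r}=\Lambda(\Pi)=\oint\frac{dy}{2\pi i}\,Y_\mu(y)g(y),\qquad
Y_\mu(y)=\prod_{j=1}^M\Bigl(1+\frac{\lambda\mu'_j}{y-j+1}\Bigr).
\end{gather*}
For $r=0$ the ratio $[\ell]_\mu/[u]_\mu$ is read as one.

\section{Thermodynamic Limit}
\label{sec:limit}

Let $\lambda=p/q$ and let $N$ be large. Both $G_N^+$ and (\ref{main}) scale
as an inverse length, so we may choose units with $v_s=1/2$, that is,
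$L=2\pi\ell$. We have to find the limit of
$\sum_\kappa W_\kappa\,\phi(k_\kappa,\omega_\kappa)$, where $\phi$ is either
$e^{i(kx-\omega t)}$ with $\operatorname{Im}t<0$ or a Schwartz function.
The letter $C$ stands for constants that depend only on $\lambda$.

\subsection{Choice of variables}

The box $(q+1,p+1)$ has content zero. By (\ref{exact}), a contributing $\mu$
thus lies in the union of its first $q$ rows and first $p$ columns. For
$i\le q$ and $j\le p$ put
\begin{gather*}
\xi_i=\frac{\mu_i+1}\ell,\qquad \eta_j=\frac{\mu'_j+1}{N+3},\qquad
\zeta=\frac{r+1}\ell,\qquad T=1+\xi_1+\zeta,\\
v_i=-\tfrac12-\xi_i,\qquad \bar v_{p+1-j}=-\tfrac12+\eta_j,\qquad
v_{q+1}=\tfrac12+\zeta .
\end{gather*}
The states become distinct points of $\overline\Omega$ on a lattice with
cell volume $\tau=\ell^{-q-1}(N+3)^{-p}$. In any compact subset of
$\Omega$, every lattice point is a state once $N$ is large.

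By (\ref{ki}), the state $\mu=\emptyset$ has the $k_i$ of $|0\rangle$
together with $k_{N+1}=v_{q+1}+O(1/N)$. A box of content $c$ adds $-1/\ell$
to the momentum and $[c+\frac12(\ell+1-\lambda)]/\ell^2$ to the energy.
Summation along the rows and columns shows that $k_\kappa,\omega_\kappa$
equal (\ref{komega}) up to $O(T/N)$. In particular,
$\phi(k_\kappa,\omega_\kappa)$ decays faster than any power of $T$,
uniformly in $N$.

We write $X\simeq X'$ if $X/X'$ is bounded uniformly in $N$ and in the
state, and tends to one uniformly on compact subsets of $\Omega$ (of
$\zeta>0$, if only $\zeta$ occurs). Stirling's formula gives
\[
W_{\emptyset,r}\simeq\frac1{2\pi\ell}
\Bigl(\frac\zeta{1+\zeta}\Bigr)^{\lambda-1}.
\]
Since $\zeta^{\lambda-1}$ is monotone and integrable at zero, the sum over
$r$ converges to the part $v>v_s$ of the first term of (\ref{main}). For
integer $\lambda$ the mirror states supply the part $v<-v_s$. From now on
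$\mu\ne\emptyset$.

\subsection{Identification of the form factor}
\label{sec:factors}

The factor $A_\mu$ is familiar from the density correlations
\cite{ha,lps}. Assume first that $\mu$ contains $(p^q)$, and put
\[
a_i=\mu_i-\lambda(i-1)\quad(i\le q),\qquad a_{q+1}=0,\qquad
\bar a_j=\mu'_j-(j-1)/\lambda\quad(j\le p).
\]
Consider the part of row $i$ to the right of the rectangle. Its contents
have product $\Gamma(a_i)/\Gamma(\lambda(q+1-i))$. For $i\le m\le q$, the
hook lengths $h$ and $h'$ of its boxes in columns of height $m$ have
products
\[
\frac{\Gamma(a_i-a_{m+1})}{\Gamma(a_i-a_m+\lambda)}\quad\hbox{and}\quad
\frac{\Gamma(a_i-a_{m+1}+1-\lambda)}{\Gamma(a_i-a_m+1)} .
\]
The boxes to the right of the rectangle therefore contribute
\[
\Phi_\lambda(a)=\prod_{i=1}^q
\frac{\Gamma(\lambda)\,\Gamma(a_i)}{\Gamma(i\lambda)^2\,\Gamma(a_i+1-\lambda)}
\prod_{i<m\le q}(a_i-a_m)
\frac{\Gamma(a_i-a_m+\lambda)}{\Gamma(a_i-a_m+1-\lambda)} .
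\]
The ratio $c^2/(hh')$ is invariant under transposition combined with
$\lambda\to1/\lambda$. So the boxes below the rectangle contribute
$\Phi_{1/\lambda}(\bar a)$, with $p$ in place of $q$. The rectangle itself
contributes
$\chi_{(p^q)}^2/\prod_{i,j}(a_i+\lambda\bar a_j-1)(a_i+\lambda\bar a_j-\lambda)$.
All arguments are bounded away from zero, and Stirling's formula gives
\begin{equation}
A_\mu\simeq K_\lambda\,\ell\tau\,
\frac{\prod_i\xi_i^{\lambda-1}\prod_j\eta_j^{1/\lambda-1}
\prod_{i<i'}\xi_{ii'}^{2\lambda}\prod_{j<j'}\eta_{jj'}^{2/\lambda}}
{\prod_{i,j}(\xi_i+\eta_j)^2},
\label{Alim}
\end{equation}
where $\xi_{ii'}=\xi_i-\xi_{i'}+1/\ell$ and
$\eta_{jj'}=\eta_j-\eta_{j'}+1/(N+3)$. If $\mu$ does not contain the
rectangle, add the missing boxes. Their contents are nonzero because $p$
and $q$ are coprime, and their hooks are bounded. Only hooks inside the
rectangle are affected, each by a bounded amount. Both sides of
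(\ref{Alim}) thus change by bounded factors, and (\ref{Alim}) holds for
these $\mu$ as well.

Next, $B_{\mu,r}$ is a product over boxes. The at most $p$ boxes in row
$N+1$, present only for $r=0$, give positive factors independent of $N$.
Every other box has $\ell+c\ge\lambda$, and the logarithm of its factor is
\[
\frac{\lambda-1}{\ell+c}+\frac{2\lambda}{u+c}+O\bigl((\ell+c)^{-2}\bigr).
\]
Along a row $c$ increases in steps of one, and down a column it decreases
in steps of $\lambda$. We replace the sums along the $q$ rows and $p$
columns by integrals. The total error is $O(1)$ for all states and $O(1/N)$
on compact subsets of $\Omega$. The contributions from the endpoints at
$c=0$ cancel because $q=p/\lambda$, leaving
\begin{equation}
B_{\mu,r}\simeq\prod_i(1+\xi_i)^{\lambda-1}(1+\zeta+\xi_i)^{2\lambda}
\prod_j(1-\eta_j)^{1/\lambda-1}(\zeta+1-\eta_j)^{-2}.
\label{Blim}
\end{equation}

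In $J_{\mu,r}$ we may replace $Y_\mu$ by $Y_\mu-1$. The integrand is then
$O(|y|^{-1-\lambda})$, and the contour can be opened to the line
$y=-\ell(v+\frac12)$, $v\in i\mathbb R$. On this line
$|g(y)|\le C|y|^{-\lambda}$ and $|y-j+1|\ge\max(|y|,\ell/2+j-1)$. Since
$\lambda\mu'_j\le p$ for $j>p$, the sum
$\sigma=\sum_j\lambda\mu'_j/|y-j+1|$ obeys
\[
\sigma\le\lambda|\mu|/|y|,\qquad \sigma\le C+p\ln T ,
\]
where $|\mu|$ is the number of boxes. From $|Y_\mu-1|\le\sigma e^\sigma$ we
obtain
\begin{equation}
|(Y_\mu-1)g|\le CT^p\,|\mu|\,|y|^{-1-\lambda},\qquad
\ell^{\lambda-1}|J_{\mu,r}|\le CT^p\,|\mu|/\ell .
\label{Jbound}
\end{equation}
Now let the state tend to a point of $\Omega$, with $v$ fixed. The first
$p$ factors of $Y_\mu$ tend to $\prod_j(v-\bar v_j)/(v+\frac12)$. The
logarithm of the product of the others is
\[
\lambda\sum_{i=1}^q\sum_{j=p+1}^{\mu_i}\frac1{y-j+1}+O(1/N)
\longrightarrow\lambda\sum_{i=1}^q\ln\frac{v+\frac12}{v-v_i}.
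\]
Thus $Y_\mu(y)\to Y(v)$, while $\ell^\lambda g(y)\to(v_{q+1}-v)^{-\lambda}$.
By (\ref{Jbound}) and dominated convergence,
$\ell^{\lambda-1}J_{\mu,r}\to-J$.

The ratio of gamma functions in (\ref{exact}) is
$\simeq[\ell^2\zeta(1+\zeta)]^{\lambda-1}$. Its product with (\ref{Alim})
and (\ref{Blim}) reproduces (\ref{F0}) factor by factor, and we conclude
that
\begin{equation}
\frac{W_{\mu,r}}\tau\longrightarrow
\frac{(1-\lambda)^2K_\lambda}{2\pi}\,|F^{(0)}|^2J^2
\label{density}
\end{equation}
uniformly on compact subsets of $\Omega$.

\subsection{Absence of further boundary terms}

It remains to show that no weight accumulates on the boundary of $\Omega$
or at infinity. We use the standard power counting for a Coulomb gas. Let
$\theta$ be the list of the distances $\xi_i,\eta_j$ from the left Fermi
point, and $\theta'$ the list of the distances $\zeta,1-\eta_j$ from the
right one. All of them lie in $(0,T]$. Give each particle the charge
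$e=\sqrt\lambda$ and each hole the charge $e=-1/\sqrt\lambda$. For either
list define
\begin{equation}
Q(\theta)=\prod_{a,b}\max(\theta_a,\theta_b)^{e_ae_b}
=T^{E(T)^2}\exp\Bigl(-\int_0^TE(\rho)^2\frac{d\rho}\rho\Bigr),\qquad
E(\rho)=\sum_{\theta_a\le\rho}e_a .
\label{Q}
\end{equation}
The product runs over all ordered pairs, including $a=b$. The second form
follows by writing each $\ln[T/\max(\theta_a,\theta_b)]$ as an integral of
$d\rho/\rho$.

In (\ref{Alim}) and (\ref{Blim}), each sum of two distances in a
denominator is at least their maximum. In the numerators,
\[
\xi_{ii'}\le\max(\xi_i,\xi_{i'}),\qquad
\eta_{jj'}\le2\max(\eta_j,\eta_{j'})\max(1-\eta_j,1-\eta_{j'}),
\]
because $\eta_{jj'}$ is at most either maximum, and one of the two is at
least $1/2$. Finally, $|\mu|/\ell\le C\theta_{\max}$ in (\ref{Jbound}).
Therefore
\[
\frac{W_{\mu,r}}\tau\le CT^C\,
\frac{\theta_{\max}^2\,Q(\theta)\,Q(\theta')}
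{\prod_a\theta_a\prod_a\theta'_a}.
\]

A group of $m$ particles and $n$ holes has $E^2=(pm-qn)^2/(pq)$. For a
nonempty group with $m\le q$ and $n\le p$, this is at least
$\gamma=1/(pq)$ unless $(m,n)=(q,p)$. Hence (\ref{Q}) gives
$Q(\theta)\le(\theta_{\min}/\theta_{\max})^\gamma$, and
$\theta_{\max}^2Q(\theta)\le T^2\theta_{\min}^\gamma$. The list $\theta'$
contains only one particle. If $q>1$, or if $\theta'_{\max}\ge1/2$, it has
$E(\rho)^2\ge\gamma$ for $\theta'_{\min}\le\rho<1/2$, so that
$Q(\theta')\le T^C(2\theta'_{\min})^\gamma$. With $\delta=\gamma/(p+q)$ we
arrive at
\begin{equation}
\frac{W_{\mu,r}}\tau\le CT^C\prod_a\theta_a^{\,\delta-1}
\prod_a(\theta'_a)^{\delta-1}.
\label{majorant}
\end{equation}
If instead $q=1$ and $\theta'_{\max}<1/2$, we use the reflection of
Sect.~\ref{sec:separate}. It preserves the weight, replaces $\eta_j$ by
$1-\eta_{p+1-j}$, and exchanges $\mu_1$ and $r$ up to shifts of at most
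$p$. It thus produces a state with $\theta'_{\max}>1/2$ and changes the
right side of (\ref{majorant}) by a bounded factor. So (\ref{majorant})
holds in this case too.

By (\ref{majorant}) and the decay of $\phi$, the states with
$T>1/\varepsilon$, or with one of the distances less than $\varepsilon$,
contribute $O(\varepsilon^\delta)$ to $\sum W_{\mu,r}|\phi|$, uniformly in
$N$. By (\ref{density}) the limiting integrand obeys the same bound. On the
remaining region $W_{\mu,r}/\tau$ is bounded, so thin neighborhoods of the
walls $v_i=v_{i'}$ and $\bar v_j=\bar v_{j'}$ contribute arbitrarily
little. What is left is a Riemann sum over a compact subset of $\Omega$, to
which (\ref{density}) applies. This proves (\ref{main}).

\subsection{The cases $\lambda=1/2$, 1 and 2}

For integer $\lambda$ the function $G^+=G^-$ is even in $x$, and $e^{ikx}$
in (\ref{main}) may be replaced by $\cos kx$. At $\lambda=1$ the second term
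vanishes. For integer $\lambda\ge2$, closing the contour in (\ref{J}) to
the right gives
\[
J=\frac{(-1)^{\lambda-1}}{(\lambda-1)!}\,
\frac{d^{\lambda-1}Y}{dv^{\lambda-1}}(v_2),
\]
which is the form conjectured in Ref.~\cite{zh}. Since $K_2=1/4$, the second
term at $\lambda=2$ has density $|F^{(0)}|^2\,Y'(v_2)^2/(8\pi)$.

For $\lambda=1/2$ we wrap the contour around the cut $[v_3,\infty)$ and
find
\[
J=\frac1\pi\int_{v_3}^\infty\frac{Y(v)-1}{\sqrt{v-v_3}}\,dv .
\]
Here $K_{1/2}=1$, so the constant in (\ref{main}) is again $1/(8\pi)$. In
$G^++G^-$ the factor $e^{ikx}$ becomes $2\cos kx$, and the square of the
last integral acquires the coefficient $1/(4\pi^3)$. This establishes
(\ref{ZH}) and (\ref{ZHF}).

\section{Conclusion}

Apart from the elementary one-particle states, the spectral weight for
adding a particle to the Calogero-Sutherland ground state is a product
times the square of one contour integral, Eq.~(\ref{exact}), for every $N$
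and every $\lambda>0$. The integral is the functional that annihilates the
rows of the determinant (\ref{det}). The factor $1-\lambda$, which removes
the many-particle term for free fermions, comes from the leading
coefficient of the last row. At rational coupling, the advanced Green's
function follows by taking the limit of each factor.

For noninteger rational $\lambda$, both terms of $G^+$ are asymmetric under
reflection. The asymmetry of the second term was noticed in
Ref.~\cite{slp}, where the one-particle term is, however, given as
two-sided. According to (\ref{main}), it is two-sided only for integer
$\lambda$, or after the two branches of the field have been added as in
(\ref{ZH}).

\end{document}
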